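\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\Beta}{\mathrm{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Weak condition numbers of multiple eigenvalues\\ of singular matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lotz and Noferini bounded the weak condition number of a simple eigenvalue of a square singular matrix polynomial, and conjectured that semisimple eigenvalues are also well behaved. We prove this conjecture and give two-sided estimates for every finite eigenvalue, measuring sensitivity on the appropriate H\"older scale when the eigenvalue is defective. Perturbation directions are uniformly distributed on the sphere. For complex perturbations we find the exact law of the directional sensitivity. We deduce that the $\delta$-weak condition number lies between $\alpha\sqrt{1/\delta-1}$ and $\alpha\sqrt{1/\delta+1}$ for all $\delta\in(0,1)$, where $\alpha$ is explicit and neither constant $1$ can be reduced. For real perturbations of a real polynomial and small $\delta$, the order is $\alpha/\delta$ at a real eigenvalue and $\alpha/\sqrt\delta$ at a non-real one. The implied constants are absolute in the first case, and depend only on the eigenvalue and the degree in the second.
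\end{abstract}

\section{Introduction}
A condition number is meant to predict how far the solution of a problem moves when the data are perturbed. For an eigenvalue of a singular matrix polynomial, the worst-case prediction is useless, because arbitrarily small perturbations can make the eigenvalue disappear. Lotz and Noferini~\cite{LN} therefore replaced the supremum over all perturbation directions by a quantile. Their \emph{$\delta$-weak condition number} $\kappa_w(\delta)$ bounds the sensitivity outside a set of directions of measure $\delta$. For a simple eigenvalue of an $n\times n$ polynomial $P(x)$ of degree $d$ and rank $n-k<n$, they proved that under complex perturbations
\begin{equation}\label{eq:LN}
\kappa_w(\delta)\le\frac1{\gamma_P}\max\Big\{1,\sqrt{\frac{k}{\delta N}}\Big\},\qquad N=n^2(d+1).
\end{equation}
Here $1/\gamma_P$ is the analogue of the usual eigenvalue condition number. They conjectured that semisimple eigenvalues are likewise not ill-conditioned in this sense, and asked which problems remain ill-posed~\cite[Section 7]{LN}.

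To see what changes at a multiple eigenvalue, consider
\begin{equation}\label{eq:example}
P(x)=\begin{bmatrix}0&0\\0&xI_g\end{bmatrix},\qquad
E(0)=\begin{bmatrix}z&b^T\\a&E_{22}\end{bmatrix},
\end{equation}
where $z$ is a scalar. The $g$ eigenvalues of $P+\epsilon E$ near zero move at rates given by the eigenvalues of $ab^T/z-E_{22}$. For standard Gaussian entries, the term $ab^T/z$ has norm about $g/|z|$, but its only nonzero eigenvalue has size about $\sqrt g/|z|$. A norm estimate thus misses the dependence on the multiplicity. We have to study the spectral radius of a heavy-tailed, non-normal random matrix, which in general is further multiplied by a deterministic matrix that depends on $P$.

It turns out that a single number governs the answer. If $m$ is the largest partial multiplicity of the eigenvalue $\lambda$, and $\dagger$ denotes the Moore--Penrose inverse, set
\begin{equation}\label{eq:alpha}
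\omega=\Big(\sum_{j=0}^d|\lambda|^{2j}\Big)^{1/2},\qquad
\frac1{\gamma_P}=\omega\lim_{x\to\lambda}|x-\lambda|^m\|P(x)^\dagger\|_F,\qquad
\alpha=\frac1{\gamma_P}\sqrt{\frac kN}.
\end{equation}
For a simple eigenvalue, this $\gamma_P$ is the one in~\eqref{eq:LN}. We measure the $m$-th power of the largest eigenvalue displacement, to leading order in the size of the perturbation. For uniformly distributed directions and any finite eigenvalue of a square singular polynomial, our contributions are
\begin{enumerate}
\item for complex perturbations, the exact distribution of the sensitivity (Theorem~\ref{thm:law}) and the bounds
\[
\alpha\sqrt{1/\delta-1}\le\kappa_w(\delta)\le\alpha\sqrt{1/\delta+1}\qquad(0<\delta<1),
\]
in which neither constant $1$ can be reduced (Theorem~\ref{thm:complex} and Example~\ref{ex:sharp});
\item for real $P$, real $\lambda$ and real perturbations, the expansion $\kappa_w(\delta)=\mu\,(1/\delta+O(1))$, with an explicit $\mu\in[\alpha/2,\alpha]$ and an absolute implied constant (Theorem~\ref{thm:real});
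\item for real $P$, non-real $\lambda$ and real perturbations, upper and lower bounds of order $\alpha/\sqrt\delta$ for small $\delta$, with constants depending only on $\lambda$ and $d$ (Theorem~\ref{thm:nonreal});
\item a proof of the conjecture and of its converse: on the ordinary Lipschitz scale, the weak condition number is finite exactly when the eigenvalue is semisimple (Corollary~\ref{cor:conj}).
\end{enumerate}

\subsection{Related work}
First-order expansions for eigenvalues of singular matrix polynomials, including multiple eigenvalues, are due to De Ter\'an and Dopico~\cite{DD}. The probabilistic theory built on them has, to our knowledge, been confined to simple eigenvalues. After~\cite{LN}, the closest result is that of Kressner and \v{S}ain Glibi\'c~\cite[Theorem 3.1]{KS}. They complemented~\eqref{eq:LN} by
\[
\kappa_w(\delta)\ge\frac1{\gamma_P}\sqrt{\frac{\delta_0}{\delta}}\quad\text{for}\quad
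\delta\le\delta_0:=\frac{(N-1)k}{(N+k-2)(N+k-1)}\le\frac kN.
\]
They also pointed out that the analysis of real perturbations in~\cite{LN} requires $\lambda$ to be real, and left open the comparison of real and complex weak condition numbers~\cite[Remark 2.6]{KS}. Weak condition numbers of simple eigenvalues are used to analyse randomized eigensolvers in~\cite{HMP,KP}; see also the recent survey~\cite[Section 14.4.1]{EKN}. Worst-case condition numbers of multiple eigenvalues of regular problems are studied in~\cite{KPM,Nak}.

We use several ideas from random matrix theory. Kieburg and K\"osters~\cite{KK}, extending Kostlan's theorem~\cite{Kos}, identified the eigenvalue moduli of a bi-unitarily invariant matrix in law with the diagonal of its QR factor. Over the reals we integrate over invariant subspaces instead, as in~\cite{Ede,EKS} and in work on Lyapunov exponents~\cite{ACSS,DS}. The control of a spectral radius through second moments of the coefficients of the characteristic polynomial follows~\cite{BCG}. Conditioning on all but one Gaussian coordinate is a standard step in smoothed analysis~\cite{SST}.

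\subsection{Organization of the paper}
Section~\ref{sec:def} defines the condition numbers, and Section~\ref{sec:sens} expresses the sensitivity as a spectral radius. Section~\ref{sec:prob}, the main technical part, studies its distribution. Section~\ref{sec:main} states and proves the results on condition numbers, and Section~\ref{sec:concl} lists what remains open. The appendix contains estimates for beta variables.

\section{Notions of conditioning}\label{sec:def}
Throughout, $\F\in\{\R,\C\}$, with $\beta=1$ for $\R$ and $\beta=2$ for $\C$. The matrix polynomial $P(x)\in\F[x]^{n\times n}$ has degree at most $d$, where $d\ge1$, and rank $r=n-k$ over $\F(x)$, where $k\ge1$. A number $\lambda\in\C$ is an eigenvalue if $P(\lambda)$ has rank less than $r$. Its partial multiplicities are the orders of vanishing at $\lambda$ of the $r$ nonzero invariant factors of $P$. We list them as
\[
m=m_1=\dots=m_g>m_{g+1}\ge\dots\ge m_r\ge0,
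\]
so that $g$ counts the largest ones. The eigenvalue is semisimple if $m=1$, and simple if in addition $g=1$.

A perturbation $E(x)=\sum_{j=0}^dE_jx^j$ with coefficients in $\F^{n\times n}$ is regarded as a vector in $\F^N$, with Euclidean norm $\|E\|$. For almost every $E$, exactly $\sum_im_i$ eigenvalues $\lambda_i(\epsilon)$ of $P+\epsilon E$ converge to $\lambda$, and the following limit exists (see Proposition~\ref{prop:sens}).

\begin{definition}[Directional sensitivity]
The sensitivity of $\lambda$ in direction $E$ is
\[
\sigma_E=\lim_{\epsilon\downarrow0}\frac{\max_i|\lambda_i(\epsilon)-\lambda|^m}{\epsilon\|E\|}.
\]
\end{definition}

\begin{definition}[Weak and stochastic condition numbers]
For $E$ uniform on the unit sphere of $\F^N$ and $0<\delta<1$, set
\[
\kappa_w(\delta)=\inf\{t:\Prob\{\sigma_E\ge t\}\le\delta\},\qquad
\kappa_s=\Ex\sigma_E,\qquad
\kappa_{ws}(\delta)=\Ex[\sigma_E\mid\sigma_E\le\kappa_w(\delta)].
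\]
\end{definition}

For simple eigenvalues these are the quantities computed in~\cite{LN}. For semisimple eigenvalues, $\sigma_E$ is the ordinary first-order sensitivity of the whole cluster.

\section{Multiple eigenvalues and their directional sensitivity}\label{sec:sens}
By the Smith form, there are matrix functions $B(x)$ and $C(x)$, analytic and invertible near $\lambda$, such that
\begin{equation}\label{eq:smith}
B(x)P(x)C(x)=\diag(0_k,D(x)),\qquad D(x)=\diag\big((x-\lambda)^{m_1},\dots,(x-\lambda)^{m_r}\big).
\end{equation}
Write the first $k+g$ rows of $B(\lambda)$ as $LX^*$, and the first $k+g$ columns of $C(\lambda)$ as $YU$. Here $X=[X_1\ X_2]$ and $Y=[Y_1\ Y_2]$ have orthonormal columns, $L$ is lower triangular and $U$ is upper triangular. Blocks have sizes $k$ and $g$. If $P$ and $\lambda$ are real, we choose all these matrices real. Define
\begin{equation}\label{eq:AGS}
A=\omega U_{22}L_{22},\qquad G=\omega^{-1}X^*E(\lambda)Y,\qquad S=G_{22}-G_{21}G_{11}^{-1}G_{12}.
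\end{equation}
The $g\times g$ matrix $A$ is invertible and does not depend on $E$. We write $\rho$ for the spectral radius. The first part of the next result is a form of the expansion in~\cite{DD}; we prove it to fix the normalization.

\begin{proposition}\label{prop:sens}
If $G_{11}$ is invertible, then $P+\epsilon E$ is regular for small $\epsilon>0$, exactly $\sum_i m_i$ of its eigenvalues tend to $\lambda$, and
\[
\sigma_E=\rho(AS)/\|E\|.
\]
Moreover, $\omega(x-\lambda)^mP(x)^\dagger\to Y_2AX_2^*$ as $x\to\lambda$. In particular, $1/\gamma_P=\|A\|_F$.
\end{proposition}

\begin{proof}
Let $\tilde E=BEC$, and let $\tilde S(x)$ be the Schur complement of its leading $k\times k$ block $\tilde E_{11}$. On a small closed disc about $\lambda$, that block is invertible and
\[
\det B\,\det(P+\epsilon E)\,\det C=\epsilon^k\det\tilde E_{11}\,\det(D+\epsilon\tilde S).
\]
Hurwitz's theorem gives the first two claims. Put $x=\lambda+\epsilon^{1/m}y$. The eigenvalues in the disc with $y\ne0$ are the zeros of
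\[
\det\Big(I+\diag\big(\epsilon^{1-m_i/m}y^{-m_i}\big)\,\tilde S(\lambda+\epsilon^{1/m}y)\Big).
\]
Since $\tilde S$ is bounded on the disc, these zeros $y$ stay bounded as $\epsilon\to0$. Locally uniformly on $y\ne0$, the function converges to $\det(I_g+y^{-m}S_0)$, where $S_0$ is the leading $g\times g$ block of $\tilde S(\lambda)$. Hurwitz's theorem now yields $\sigma_E\|E\|=\rho(S_0)$. The leading block of order $k+g$ of $\tilde E(\lambda)$ is $\omega LGU$. Hence $S_0=\omega L_{22}SU_{22}$, which is similar to $AS$.

For $x\ne\lambda$ near $\lambda$, the matrix $P^-=C\diag(0,D^{-1})B$ satisfies $PP^-P=P$, so $P^\dagger=(P^\dagger P)P^-(PP^\dagger)$. The right and left kernels of $P(x)$ are spanned by the first $k$ columns of $C(x)$ and the first $k$ rows of $B(x)$. The two projectors therefore tend to $I-Y_1Y_1^*$ and $I-X_1X_1^*$. Also,
\[
(x-\lambda)^mP^-\to(Y_1U_{12}+Y_2U_{22})(L_{21}X_1^*+L_{22}X_2^*).
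\]
Multiplying the three limits proves the last claim.
\end{proof}

If $m=1$, differentiating~\eqref{eq:smith} gives $LX^*P'(\lambda)YU=\diag(0,I_g)$, and so
\[
A=\omega\,\big(X_2^*P'(\lambda)Y_2\big)^{-1}.
\]
For a simple eigenvalue this gives $\gamma_P=|X_2^*P'(\lambda)Y_2|/\omega$, the parameter of~\cite{LN}.

\section{Probabilistic analysis of the sensitivity}\label{sec:prob}
For a square matrix $M$, let $p_j(M)$ be the distance of its $j$-th column from the span of the preceding ones. These \emph{pivots} form the diagonal of the triangular factor in the QR decomposition of $M$.

Let $\Theta$ be a $g\times g$ matrix filled with $g^2$ distinct coordinates of a uniform unit vector in $\F^N$, and put $q_j=p_j(A\Theta)$. Let $Z_1,\dots,Z_g$ be independent of each other and of $\Theta$, with beta distributions $Z_j\sim\Beta(\beta j/2,\beta k/2)$.

\begin{theorem}\label{thm:law}
Let $\lambda\in\F$ and let $E$ be uniform on the unit sphere of $\F^N$. Let $W$ be an independent Haar orthogonal or unitary matrix in $\F^{g\times g}$, and put $M=WAS/\|E\|$. Then $M$ has a density, its law is invariant under left and right multiplication by orthogonal or unitary matrices, and
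\[
\sigma_E\overset d=\rho(M),\qquad \big(p_j(M)\big)_{j\le g}\overset d=\big(q_j/\sqrt{Z_j}\big)_{j\le g}.
\]
If $\F=\C$, then
\begin{equation}\label{eq:law}
\sigma_E\overset d=\max_{1\le j\le g}\frac{q_j}{\sqrt{Z_j}}.
\end{equation}
\end{theorem}

For $g=1$ we have $\rho(M)=p_1(M)$ over either field, and we recover the ratio of beta variables in~\cite[Theorem 4.1]{LN}.

The tail bounds for real perturbations involve two further parameters. With $\xi$ a standard real Gaussian vector in $\R^g$, and $\chi_\nu$ the length of such a vector in $\R^\nu$, set
\begin{equation}\label{eq:mu}
\mu=\sqrt{\frac2\pi}\;\frac{\Ex\chi_k}{\Ex\chi_N}\;\Ex\|A\xi\|,\qquad
\eta=1-\omega^{-2}\Big|\sum_{j=0}^d\lambda^{2j}\Big|.
\end{equation}
By the equality case of the triangle inequality, $\eta>0$ exactly when $\lambda\notin\R$.

\begin{theorem}\label{thm:tails}
Let $E$ be uniform on the unit sphere of $\F^N$, let $t>0$, and put $u=\alpha/t$.
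\begin{enumerate}
\item[(a)] If $\F=\C$, then
\[
\frac{u^2}{1+u^2}\le\Prob\{\sigma_E\ge t\}\le\sum_{j=1}^gu^{2j}.
\]
\item[(b)] If $\F=\R$ and $\lambda\in\R$, then $(2/\pi)^{3/2}\alpha\le\mu\le(2/\pi)^{1/2}\alpha$ and
\[
\big|\Prob\{\sigma_E\ge t\}-\mu/t\big|\le10u^2.
\]
If $g=1$, then also $\Prob\{\sigma_E\ge t\}\le u$.
\item[(c)] If $\F=\R$ and $\lambda\notin\R$, then
\[
c_\eta\min\{u^2,1\}\le\Prob\{\sigma_E\ge t\}\le Cu^2/\eta^2,
\]
where $C$ is absolute and $c_\eta>0$ depends only on $\eta$.
\end{enumerate}
\end{theorem}

We first collect the tools, and then prove Theorem~\ref{thm:law} and the three parts of Theorem~\ref{thm:tails} in turn.

\subsection{Probabilistic preliminaries}
A standard Gaussian vector over $\F$ has independent entries of mean square one, and its length and direction are independent. Since $\sigma_E$ is scale invariant, we take $E$ to be standard Gaussian in all proofs. We write $\vol$ for the volume spanned by a family of vectors, that is, the square root of its Gram determinant.

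For a linear map $\Lambda$ and a standard real Gaussian $\xi$, the singular value decomposition and the concavity of the square root give
\begin{equation}\label{eq:khin}
\sqrt{2/\pi}\,\|\Lambda\|_F\le\Ex\|\Lambda\xi\|\le\|\Lambda\|_F.
\end{equation}
Let $a_i$ be the singular values of $A$, and let $e_j$ be the $j$-th elementary symmetric function. For independent standard Gaussian vectors $\xi_i\in\F^g$, the Cauchy--Binet formula gives
\[
\Ex\vol(A\xi_1,\dots,A\xi_j)^2=j!\,e_j(a_1^2,\dots,a_g^2)\le\|A\|_F^{2j}.
\]
For a function homogeneous of degree $2j$, passing from the Gaussian to the sphere divides the mean by $\Ex\|E\|^{2j}\ge N^j$. As $\|A\|_F^2/N=\alpha^2/k$, we obtain
\begin{equation}\label{eq:qmom}
\Ex(q_1\cdots q_j)^2\le(\alpha^2/k)^j,\qquad
\Ex\big[q_1q_2(q_3\cdots q_{j+2})^2\big]\le(\alpha^2/k)^{j+1}.
\end{equation}
For the second estimate, bound the Gaussian version of the integrand by the product of the independent variables $\vol(A\xi_1,A\xi_2)$ and $\vol(A\xi_3,\dots,A\xi_{j+2})^2$.

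\subsection{Eigenvalues and pivots of invariant matrices}
Call a random square matrix \emph{bi-invariant} if it has the invariance stated in Theorem~\ref{thm:law}. The first assertion below is from~\cite[Section 5]{KK}. We recall its proof because it also gives the second.

\begin{lemma}\label{lem:complex}
Let $M\in\C^{g\times g}$ be bi-invariant with a density. The unordered moduli of its eigenvalues have the same law as its unordered pivots. Moreover, $\Ex p_j^{2j}=\Ex(p_1\cdots p_j)^2$ for $j\le g$.
\end{lemma}

\begin{proof}
Let $f$ be a bi-invariant density. Let $h(s_1,\dots,s_g)$ be the integral of $f(\diag(s)+T)$ over strictly upper triangular $T$. By the Jacobian of the QR decomposition, the pivots have density proportional to $h(s)\prod_is_i^{2(g-i)+1}$. By the Jacobian of the Schur decomposition, the eigenvalues in random order have density proportional to $h(|z_1|,\dots,|z_g|)\prod_{i<l}|z_i-z_l|^2$. In particular, $h$ is symmetric. Expanding the Vandermonde determinant and integrating out the phases gives the symmetrization of the pivot density.

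The two moments are integrals of $h(s)\prod_is_i$ against monomials in $s_1^2,\dots,s_g^2$. Their first $j$ exponents are $(g-1,\dots,g-j+1,g)$ and $(g,g-1,\dots,g-j+1)$, and the remaining exponents agree. The symmetry of $h$ makes the integrals equal.
\end{proof}

Over the reals we use the following change of variables; compare~\cite{ACSS,Ede,EKS}. For each $\ell$-dimensional subspace $\mathcal V\subseteq\R^g$, choose an orthogonal matrix $Q_{\mathcal V}$ whose first $\ell$ columns span $\mathcal V$, smoothly outside a null set.

\begin{lemma}\label{lem:subspace}
Let $M\in\R^{g\times g}$ be bi-invariant with a density, and let $1\le\ell\le g$. Let $\mathcal V_0$ be the span of the first $\ell$ columns of $M$. Then $T=Q_{\mathcal V_0}^TM$ is block upper triangular, and its diagonal blocks $T_{11}$ and $T_{22}$ have pivots $p_1(M),\dots,p_\ell(M)$ and $p_{\ell+1}(M),\dots,p_g(M)$. Given $T_{11}$, the block $T_{22}$ is bi-invariant. For measurable $\varphi\ge0$,
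\[
\Ex\sum_{\substack{M\mathcal V\subseteq\mathcal V\\ \dim\mathcal V=\ell}}\varphi(Q_{\mathcal V}^TMQ_{\mathcal V})
=\Ex\Big[\varphi(T)\prod_{z\in\operatorname{spec}T_{11}}|\det(I-T_{22}/z)|\Big].
\]
\end{lemma}

\begin{proof}
The claim on pivots is immediate. On pairs $(\mathcal V,T)$ with $T$ block upper triangular, consider the two maps $Q_{\mathcal V}T$ and $Q_{\mathcal V}TQ_{\mathcal V}^T$. Put $\Omega=Q_{\mathcal V}^T\,dQ_{\mathcal V}$, so that the block $\Omega_{21}$ gives the invariant volume form on the Grassmannian. After undoing the orthogonal factors, the lower left blocks of the two differentials are $\Omega_{21}T_{11}$ and $\Omega_{21}T_{11}-T_{22}\Omega_{21}$. The Jacobians are therefore
\[
|\det T_{11}|^{g-\ell}\qquad\text{and}\qquad\prod_{z\in\operatorname{spec}T_{11}}|\det(zI-T_{22})|.
\]
The bi-invariant density $f$ takes the value $f(T)$ at both images. The first map is bijective up to null sets, so $T$ has density proportional to $f(T)|\det T_{11}|^{g-\ell}$. This gives the conditional invariance. The preimages of $M$ under the second map correspond to its invariant subspaces. The area formula now gives the identity, with the ratio of the Jacobians as weight.
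\end{proof}

\begin{lemma}\label{lem:coeff}
Let $M\in\R^{\nu\times\nu}$ be bi-invariant, and write $\det(I-wM)=\sum_jc_j(M)w^j$. For $w\in\C$,
\[
\Ex|\det(I-wM)|^2=\sum_{j=0}^\nu|w|^{2j}\Ex(p_1\cdots p_j)^2,\qquad
\Ex|c_j(M)|\le(\pi/2)^{j/2}\Ex[p_1\cdots p_j].
\]
\end{lemma}

\begin{proof}
Condition on the singular values $s_i$. For both eigenvalues and pivots we may then take $M=\Sigma O$, with $\Sigma=\diag(s_i)$ and $O$ Haar orthogonal. Distinct principal minors of $O$ are orthogonal in $L^2$, as one sees by changing the sign of a row. Every minor of order $j$ has mean square $\binom\nu j^{-1}$. Hence the $c_j$ are orthogonal, and by Cauchy--Binet
\[
\Ex c_j^2=\binom\nu j^{-1}e_j(s_1^2,\dots,s_\nu^2)=\Ex(p_1\cdots p_j)^2.
\]
This proves the identity. Next, apply~\eqref{eq:khin} successively to each argument of the multilinear map $\Sigma\xi_1\wedge\dots\wedge\Sigma\xi_j$. It follows that the ratio of the $L^2$ and $L^1$ norms of $\vol(\Sigma\xi_1,\dots,\Sigma\xi_j)$ is at most $(\pi/2)^{j/2}$. This volume is the product of $\vol(\xi_1,\dots,\xi_j)$ and an independent copy of $p_1\cdots p_j$. The ratio is multiplicative over independent factors and is always at least one. So it is at most $(\pi/2)^{j/2}$ for $p_1\cdots p_j$, and the inequality follows from $\Ex|c_j|\le(\Ex c_j^2)^{1/2}$.
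\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
Since $\lambda\in\F$, the entries of $G$ are orthonormal coordinates of $E$, and $G$ is standard Gaussian. Take the thin QR decomposition
\[
\begin{bmatrix}-G_{11}^{-1}G_{12}\\ I_g\end{bmatrix}=QR,\qquad\text{so that}\qquad S=\Xi R,\quad \Xi=[G_{21}\ G_{22}]\,Q.
\]
For $0\le j\le g$, let $H_j$ consist of the first $k+j$ columns of $[G_{11}\ G_{12}]$. Given $H_g$, the entries of $\Xi$ are orthonormal coordinates of $E$ that are orthogonal to those in $H_g$. The matrix $R$ is a scale invariant function of $H_g$, and so is independent of $\|H_g\|_F$. Thus $R$, $\Xi$ and $\|E\|^2-\|\Xi\|_F^2$ are independent, and the last is distributed as the squared length of a standard Gaussian in $\F^{N-g^2}$. We may therefore take $\Theta=\Xi/\|E\|$, independent of $R$. Then
\[
M=WA\Theta R,\qquad p_j(M)=q_jr_{jj}.
\]

We identify $Z_j:=r_{jj}^{-2}$ by the classical argument for Wilks' statistic~\cite{Mui}. Put $\Delta_j=H_jH_j^*$. Sylvester's determinant identity gives $(r_{11}\cdots r_{jj})^2=\det\Delta_j/\det\Delta_0$. If $h_j$ is the last column of $H_j$, then
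\[
Z_j=\frac{\det\Delta_{j-1}}{\det\Delta_j}=1-h_j^*\Delta_j^{-1}h_j.
\]
This is the last diagonal entry of the orthogonal projector onto $\ker H_j$, a uniform $j$-dimensional subspace of $\F^{k+j}$. Hence $Z_j\sim\Beta(\beta j/2,\beta k/2)$. By right invariance of $H_j$, its kernel is independent of $(\Delta_j,h_{j+1},\dots,h_g)$, and these determine $Z_{j+1},\dots,Z_g$. So the $Z_j$ are independent.

Multiplying $G$ by $\diag(I,W_1)$ on the left and $\diag(I,W_2)$ on the right, for fixed orthogonal or unitary $W_1,W_2$, is induced by an isometry of $\F^N$. It sends $S$ to $W_1SW_2$. Hence $S/\|E\|$, and with it $M$, is bi-invariant. The matrix $M$ has a density because $\Theta$ does, as $g^2<N$. Finally, $M$ is similar to $ASW/\|E\|\overset d=AS/\|E\|$, so $\rho(M)\overset d=\sigma_E$. Lemma~\ref{lem:complex} gives~\eqref{eq:law}.\qed

\subsection{Proof of Theorem~\ref{thm:tails}(a)}
The matrix $WA\Theta$ is bi-invariant with a density, and its pivots are the $q_j$. Lemma~\ref{lem:complex} and~\eqref{eq:qmom} give $\Ex q_j^{2j}\le(\alpha^2/k)^j$. By~\eqref{eq:law} and Lemma~\ref{lem:beta},
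\[
\Prob\{\sigma_E\ge t\}\le\sum_{j=1}^g\Prob\{Z_j\le q_j^2/t^2\}\le\sum_{j=1}^g\frac{k^j\Ex q_j^{2j}}{t^{2j}}\le\sum_{j=1}^gu^{2j}.
\]
For the lower bound keep only $j=1$, and use $\Prob\{Z_1>y\}=(1-y)_+^k\le e^{-ky}$. The variable $\|E\|^2/N$ has mean one and is independent of $q_1$. Also $q_1\|E\|=\|A\xi\|$, where $\xi$ is the first column of $\Xi$. Jensen's inequality gives
\[
\Prob\{\sigma_E<t\}\le\Ex e^{-kq_1^2/t^2}\le\Ex e^{-k\|A\xi\|^2/(Nt^2)}
=\prod_{i=1}^g\Big(1+\frac{ka_i^2}{Nt^2}\Big)^{-1}\le\frac1{1+u^2}.
\]
This proves part (a).\qed

\subsection{Proof of Theorem~\ref{thm:tails}(b)}
Write $p_j=p_j(M)=q_j/\sqrt{Z_j}$. We have $\mu=b_k\Ex q_1$, where $b_k=\sqrt{2/\pi}\,\Ex\chi_k$. The bounds on $\mu$ follow from~\eqref{eq:khin} and~\eqref{eq:qmom}. Lemma~\ref{lem:beta} gives
\begin{equation}\label{eq:p1}
\Prob\{p_1\ge t\}\le u,\qquad\big|\Prob\{p_1\ge t\}-\mu/t\big|\le k\Ex q_1^2/t^2\le u^2.
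\end{equation}
This settles the case $g=1$. If $u>1/3$, the claim is trivial because $10u^2\ge\max\{1,u\}$. Assume from now on that $g\ge2$ and $u\le1/3$.

Let $\Pi_1$ be the probability that $M$ has a real eigenvalue of modulus at least $t$ that strictly exceeds all other eigenvalues in modulus. Let $\Pi_2$ be the probability that $M$ has a non-real eigenvalue of modulus at least $t$. The real eigenvalues have distinct moduli almost surely, so
\[
\Pi_1\le\Prob\{\sigma_E\ge t\}\le\Pi_1+\Pi_2.
\]

Lemma~\ref{lem:subspace} with $\ell=1$, where $T_{11}=\pm p_1$, gives
\[
\Pi_1=\Ex[\mathbf 1_{\{p_1\ge t\}}\Psi],\qquad\Psi=\mathbf 1_{\{\rho(T_{22})<p_1\}}\,|\det(I-T_{22}/T_{11})|.
\]
When $p_1\ge t$, we have $|\Psi-1|\le\sum_{j\ge1}|c_j(T_{22})|t^{-j}$. If $\rho(T_{22})<p_1$, this is the triangle inequality. Otherwise $\Psi=0$, and the sum is at least one because $\det(I-wT_{22})$ has a zero with $|w|\le1/t$. Apply Lemma~\ref{lem:coeff} conditionally on $T_{11}$, then Lemma~\ref{lem:beta} and~\eqref{eq:qmom}. Since $(\pi/2)^{3/2}<2$,
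\begin{align*}
\big|\Pi_1-\Prob\{p_1\ge t\}\big|
&\le\sum_{j=1}^{g-1}(\pi/2)^{j/2}t^{-j}\Ex\big[\mathbf 1_{\{p_1\ge t\}}\,p_2\cdots p_{j+1}\big]\\
&\le\sum_{j=1}^{g-1}(\pi/2)^{3j/2}\Big(\frac{\sqrt k}t\Big)^{j+1}\Ex[q_1\cdots q_{j+1}]
\le\frac{2u^2}{1-2u}\le6u^2.
\end{align*}

A conjugate pair $z,\bar z$ corresponds to an invariant plane on which $M$ has determinant $|z|^2$. In Lemma~\ref{lem:subspace} with $\ell=2$, we have $|\det T_{11}|=p_1p_2$, and the weight is $|\det(I-T_{22}/z)|^2$. The same lemmas therefore give
\begin{align*}
\Pi_2&\le\sum_{j=0}^{g-2}t^{-2j}\Ex\big[\mathbf 1_{\{p_1p_2\ge t^2\}}(p_3\cdots p_{j+2})^2\big]\\
&\le\sum_{j=0}^{g-2}\frac{\pi k}{2t^2}\Big(\frac{2k}{t^2}\Big)^j\Ex\big[q_1q_2(q_3\cdots q_{j+2})^2\big]
\le\frac\pi2\,\frac{u^2}{1-2u^2}\le3u^2.
\end{align*}
In the second step, averaging the indicator over $Z_1$ gives at most $\sqrt k\,q_1q_2Z_2^{-1/2}t^{-2}$, and we then average over the other $Z_i$. Adding these two errors to that in~\eqref{eq:p1} completes the proof.\qed

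\subsection{Proof of Theorem~\ref{thm:tails}(c)}
Now $E$ is real while $X$ and $Y$ are complex. The blocks of $G$ may be dependent, and $S$ need not be bi-invariant. We show that in suitable bases a symmetry under sign changes survives, and that this is enough. Below, $C$ and $c$ are positive absolute constants, and $c_\eta>0$ depends only on $\eta$; their values may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Until the last step we study $\rho=\rho(AS)=\sigma_E\|E\|$, and put
\[
\tau=k\|A\|_F^2/t^2.
\]

\emph{Step 1: adapted bases.}
The entries $h$ of $H=E(\lambda)/\omega$ are independent, identically distributed centred Gaussians in $\C\cong\R^2$, with $\Ex|h|^2=1$ and $|\Ex h^2|=1-\eta$. So we may write
\[
H=\sqrt\eta\,H_\C+\sqrt{1-\eta}\,e^{i\phi}H_\R,
\]
where $\phi$ is fixed and $H_\C$, $H_\R$ are independent standard complex and real Gaussian matrices.

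By the Takagi factorization of $X_1^TX_1$, the range of $X_1$ has an orthonormal basis $x_1,\dots,x_k$ with $x_i^Tx_l=0$ for $i\ne l$. The spaces $\operatorname{span}\{x_i,\bar x_i\}$ are then mutually orthogonal and closed under conjugation. Complete the basis to a unitary matrix $\hat X=[\hat X_1\ \hat X_2]$ by adding one vector from each of these spaces that has dimension two, and then real vectors orthogonal to all of them. Construct $\hat Y$ from $Y_1$ in the same way.

Let $\hat G=\hat X^*H\hat Y$, and let $\hat S$ be the Schur complement of its leading $k\times k$ block. Then $S=X_2^*\hat X_2\hat S\hat Y_2^*Y_2$. Hence $\rho=\rho(\hat A\hat S)$, where $\hat A=\hat Y_2^*Y_2AX_2^*\hat X_2$ has the same nonzero singular values as $A$. We drop the hats, so that $G$ is now $n\times n$. Put $K=\{1,\dots,k\}$, and index $A$ and $S$ by the complement of $K$. The centred Gaussian matrix $G$ has three properties.
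\begin{enumerate}
\item[(G1)] $G=G^0+\sqrt\eta\,\Gamma$, where $\Gamma$ is standard complex Gaussian and independent of $G^0$.
\item[(G2)] The inner product of a row or column with a fixed unit vector has mean square one. In particular, the covariance of a row or column, as a real vector, is at most the identity.
\item[(G3)] The rows split into independent groups, each with at most one index in $K$ and at most one outside $K$. So do the columns.
\end{enumerate}
Property (G3) holds because different groups depend on the projections of $H$ onto orthogonal real subspaces.

\emph{Step 2: coefficients of the characteristic polynomial.}
Put $K'=K\setminus\{1\}$ and $G'=G_{K',K}$. Let $V$ be the volume spanned by the rows of $G'$, with $V=1$ if $k=1$. By Cauchy--Binet and Schur's determinant formula,
\[
F(w):=\det G_{11}\det(I+wAS)=\sum_jF_jw^j,\qquad
F_j=\sum_{|I|=|J|=j}\det A_{J,I}\,\det G_{K\cup I,K\cup J}.
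\]
We claim that
\begin{equation}\label{eq:Fj}
\Ex|F_j/V|^2\le\big(Ck\|A\|_F^2/\eta\big)^j\qquad(j\ge1).
\end{equation}
Fix $I$ and $J$ of size $j$, and let $V_J$ be the volume spanned by the rows of $G_{K',K\cup J}$. We bound the two factors in
\[
\frac{|\det G_{K\cup I,K\cup J}|^2}{V^2}=\Phi_1\Phi_2,\qquad
\Phi_1=\frac{|\det G_{K\cup I,K\cup J}|^2}{V_J^2},\quad\Phi_2=\frac{V_J^2}{V^2}.
\]

By Gram--Schmidt, $\Phi_1$ is a product of $j+1$ squared distances, one for each row in $\{1\}\cup I$. Each distance is at most the distance of that row from the span of the rows in $K'$ outside its group. That span is independent of the row and has codimension at most $j+2$. By (G2), the squared distance is stochastically dominated by $\chi^2_{2j+4}$. Since $\|\chi_\nu^2\|_p\le\nu+2p$ for positive integers $p$, H\"older's inequality gives
\[
\|\Phi_1\|_3\le(8j+10)^{j+1}\le C^jj!.
\]

For the other factor, write $h_{J'}=G_{K',J'}$ for $J'\subseteq J$. Then
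\[
\Phi_2=\det\big(I+h_J^*(G'G'^*)^{-1}h_J\big)=\sum_{J'\subseteq J}\det\big(h_{J'}^*(G'G'^*)^{-1}h_{J'}\big).
\]
Terms with $l=|J'|>k-1$ vanish. For the others, condition on $G^0$ and $h_{J'}$. Rotate $\C^{k-1}$ so that the columns of $h_{J'}$ span the first $l$ coordinates. By (G1), $G'$ is still a fixed matrix plus $\sqrt\eta$ times a standard complex Gaussian. The term equals $\vol(h_{J'})^2\prod_{i\le l}\zeta_i^{-2}$, where $\zeta_i$ is the distance of row $i$ of $G'$ from the span of the later rows.

This span has codimension $i+1\ge2$ in $\C^k$. Given the later rows, the projection of row $i$ onto a complex two-dimensional subspace orthogonal to them has density at most $(\pi\eta)^{-2}$ on $\R^4$. The conditional mean of $\zeta_i^{-3}$ is therefore at most $C\eta^{-3/2}$. The columns of $h_{J'}$ are independent by (G3), so Hadamard's inequality and (G2) give $\|\vol(h_{J'})^2\|_{3/2}\le(Ck)^l$. Thus the term has $L^{3/2}$ norm at most $(Ck/\eta)^l$, and
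\[
\|\Phi_2\|_{3/2}\le(1+Ck/\eta)^j.
\]
By H\"older's inequality, $\Ex[\Phi_1\Phi_2]\le j!\,(Ck/\eta)^j$.

By (G3), changing the sign of the group containing a row $i\notin K$ preserves the law of $G$. It changes the sign of row $i$ of $S$, and preserves the other rows of $S$ as well as $|\det G_{11}|/V$. The same holds for columns. Since $\det G_{K\cup I,K\cup J}=\det G_{11}\det S_{I,J}$, the summands of $F_j/V$ are orthogonal in $L^2$. Finally $\sum_{I,J}|\det A_{J,I}|^2\le\|A\|_F^{2j}/j!$, and~\eqref{eq:Fj} follows.

\emph{Step 3: the upper tail.}
Let $v$ be a unit null vector of $G'$, chosen as a measurable function of $G'$, and put $z=G_{1,K}v$. Then $|F_0|/V=|z|$. Condition on $G^0$ and on all coordinates of $\Gamma$ except $\xi=\Gamma_{1,K}v$, which remains a standard complex Gaussian. We have $z=z_0+\sqrt\eta\,\xi$ with $z_0$ fixed, and each $F_j/V$ is affine in $\xi$. If $s_j$ is the conditional $L^2$ norm of $F_j/V$, then $|F_j/V|\le s_j(1+|\xi|)$. Splitting the plane into the annuli $l\le|\xi|<l+1$ shows that, for any fixed $s\ge0$,
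\[
\Prob\{|z_0+\sqrt\eta\,\xi|\le s(1+|\xi|)\}\le\frac{s^2}\eta\sum_{l\ge0}(l+2)^2e^{-l^2}\le\frac{8s^2}\eta.
\]
Take $s=\sum_{j\ge i}s_jt^{-j}$, average, and use Minkowski's inequality and~\eqref{eq:Fj}. For $\tau\le c\eta$ this yields
\begin{equation}\label{eq:small}
\Prob\Big\{|F_0|\le\sum_{j\ge i}|F_j|t^{-j}\Big\}\le\frac{C\tau^i}{\eta^{i+1}},\qquad i=1,2.
\end{equation}
If $\rho\ge t$, then $F$ has a zero with $|w|\le1/t$, so the event with $i=1$ occurs. Hence
\begin{equation}\label{eq:up}
\Prob\{\rho\ge t\}\le C\tau/\eta^2.
\end{equation}
After enlarging $C$, this also holds trivially for $\tau>c\eta$.

\emph{Step 4: the lower tail.}
For a linear map $\Lambda$, a vector $b$ and a standard complex Gaussian vector $\xi$,
\begin{equation}\label{eq:PZ}
\Prob\{\|b+\Lambda\xi\|^2\ge\|\Lambda\|_F^2/2\}\ge1/16.
\end{equation}
Indeed, the Paley--Zygmund inequality gives the bound $1/8$ for $b=0$, and one of the vectors $b\pm\Lambda\xi$ is at least as long as $\Lambda\xi$.

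Fix $0<\theta\le1$. We impose four conditions in turn, each with a lower bound on its probability given the previous ones.
\begin{enumerate}
\item[(i)] The number $\|G'^\dagger\|_F^2$ is the sum of the inverse squared distances of each row of $G'$ from the span of the others. By (G2) and (G3), each squared distance has mean two. The Markov and Cauchy--Schwarz inequalities give $\|G'^\dagger\|_F^2\ge(k-1)/4$ with probability at least $1/2$.
\item[(ii)] The first row of $G$ is independent of $G'$. Given $G'$, the variable $|z|^2$ is thus stochastically dominated by $\chi_2^2$. So $|z|\le\theta$ with probability at least $\theta^2/4$.
\item[(iii)] Multiplication by $G_{11}$ verifies that $z\,v^*G_{11}^{-1}=[\,1,\ -G_{1,K}G'^\dagger\,]$. Given $G^0$, $G'$ and $z$, apply~\eqref{eq:PZ} to $\Gamma_{1,K}(I-vv^*)$, noting that $v^*G'^\dagger=0$. With probability at least $1/16$,
\[
|z|^2\|G_{11}^{-1}\|_F^2\ge1+\eta\|G'^\dagger\|_F^2/2\ge\eta k/8.
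\]
\item[(iv)] We have $F_1/F_0=\tr(AG_{22})-\tr(G_{21}G_{11}^{-1}G_{12}A)$. Given $G^0$, $G_{11}$ and $G_{22}$, apply~\eqref{eq:PZ} first to $\Gamma_{12}$ and then to $\Gamma_{21}$. With probability at least $1/256$,
\[
|F_1/F_0|^2\ge\tfrac12\eta\|G_{11}^{-1}G_{12}A\|_F^2\ge\tfrac14\eta^2\|G_{11}^{-1}\|_F^2\|A\|_F^2.
\]
\end{enumerate}
Thus $|F_1/F_0|^2\ge\eta^3\tau t^2/(32\theta^2)$ with probability at least $c\theta^2$. For $\tau\le1$, the choice $\theta^2=\eta^3\tau/200$ gives
\[
\Prob\{|F_1|/t>2|F_0|\}\ge c\eta^3\tau.
\]
If this event occurs and $\sum_{j\ge2}|F_j|t^{-j}<|F_0|$, then Rouch\'e's theorem gives a zero of $F$ in $|w|<1/t$. By~\eqref{eq:small} with $i=2$,
\begin{equation}\label{eq:low}
\Prob\{\rho\ge t\}\ge c\eta^3\tau-C\tau^2/\eta^3\ge c_\eta\tau\qquad\text{for }\tau\le c_\eta.
\end{equation}

\emph{Step 5: return to the sphere.}
The two factors in $\rho=\sigma_E\|E\|$ are independent. We have $\Ex\|E\|^4\le3N^2$, and so $\Prob\{\|E\|^2\ge N/2\}\ge1/12$ by Paley--Zygmund. Hence~\eqref{eq:up} gives
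\[
\Prob\{\sigma_E\ge t\}\le12\,\Prob\{\rho\ge t\sqrt{N/2}\}\le Cu^2/\eta^2.
\]
For $s\ge1$, apply this bound conditionally on $\|E\|$ on the event $\|E\|>s\sqrt N$. We get
\[
\Prob\{\rho\ge s\sqrt N\,t\}
\le\Prob\{\sigma_E\ge t\}+\frac{Cu^2}{\eta^2}\Ex\Big[\frac{\|E\|^2}{s^2N}\mathbf 1_{\{\|E\|>s\sqrt N\}}\Big]
\le\Prob\{\sigma_E\ge t\}+\frac{3Cu^2}{\eta^2s^4}.
\]
Choose $s$ large, depending only on $\eta$. For $u\le1$, the left side is then at least $c_\eta u^2/s^2$ by~\eqref{eq:low}, and the last term is at most half of that. This proves the lower bound for $u\le1$. Monotonicity in $t$ extends it to $u>1$.\qed

\section{Weak condition numbers of multiple eigenvalues}\label{sec:main}
We can now state the main results. In each of them, $P(x)$ is an $n\times n$ matrix polynomial of degree at most $d$ and rank $n-k<n$, and $\lambda$ is a finite eigenvalue with arbitrary partial multiplicities. The condition numbers are those of Section~\ref{sec:def}, and $\alpha$, $\mu$, $\eta$ are given by~\eqref{eq:alpha} and~\eqref{eq:mu}.

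\begin{theorem}\label{thm:complex}
Under uniformly distributed complex perturbations,
\begin{itemize}
\item the stochastic condition number satisfies $\frac\pi2\alpha\le\kappa_s\le2.3\,\alpha$;
\item for every $\delta\in(0,1)$,
\begin{equation}\label{eq:main}
\frac1\delta-1\le\frac{\kappa_w(\delta)^2}{\alpha^2}\le\frac1\delta+1;
\end{equation}
\item if $g=1$, the upper bound in~\eqref{eq:main} improves to $1/\delta$.
\end{itemize}
\end{theorem}

The multiplicity enters~\eqref{eq:main} only through the Frobenius norm in~\eqref{eq:alpha}. For a simple eigenvalue, the theorem removes the maximum from~\eqref{eq:LN} and supplies a lower bound at every confidence level. For instance, the median sensitivity of a simple eigenvalue lies between $\alpha$ and $\sqrt2\,\alpha$. By comparison,~\eqref{eq:LN} bounds it by $\alpha\sqrt{N/k}$, and the lower bound of~\cite{KS} does not apply at $\delta=1/2$.

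\begin{theorem}\label{thm:real}
Let $P$ and $\lambda$ be real. Under uniformly distributed real perturbations, $\alpha/2\le\mu\le\alpha$, and
\begin{itemize}
\item $\kappa_s=\infty$;
\item for every $\delta\in(0,1)$,
\[
\frac1\delta-160\le\frac{\kappa_w(\delta)}\mu\le\frac1\delta+40,
\]
and also $\kappa_w(\delta)\le\alpha/\delta$ if $g=1$;
\item for $\delta\le1/2$ we have $|\kappa_{ws}(\delta)/\mu-\log(1/\delta)|\le C$, with $C$ absolute.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:nonreal}
Let $P$ be real and $\lambda\notin\R$. There are an absolute constant $C$ and a constant $c_\eta>0$ depending only on $\eta$ such that, under uniformly distributed real perturbations,
\begin{itemize}
\item $c_\eta\alpha\le\kappa_s\le C\alpha/\eta$;
\item $\kappa_w(\delta)\le C\alpha/(\eta\sqrt\delta)$ for every $\delta\in(0,1)$;
\item $\kappa_w(\delta)\ge c_\eta\alpha/\sqrt\delta$ for $0<\delta\le c_\eta$.
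\end{itemize}
\end{theorem}

The expected sensitivity of a non-real eigenvalue is thus finite. So the restriction to real $\lambda$, noted in~\cite{KS} for the proof of~\cite[Theorem 5.2]{LN}, is also needed for its conclusion that the expected sensitivity is infinite. For small $\delta$, the three theorems answer the comparison question of~\cite[Remark 2.6]{KS}. At a non-real eigenvalue, the real and complex weak condition numbers agree up to factors depending only on $\eta$. At a real eigenvalue, their ratio has order $\delta^{-1/2}$.

\begin{corollary}\label{cor:conj}
Let $0<\delta<1$, and use the exponent $1$ in place of $m$ in the definition of $\sigma_E$. In each of the three settings above, the resulting $\delta$-weak condition number is finite if and only if $\lambda$ is semisimple.
\end{corollary}

\begin{example}\label{ex:sharp}
Neither constant $1$ in~\eqref{eq:main} can be reduced. First take $P(x)=\diag(0_k,x)$ and let $k\to\infty$. By~\eqref{eq:law}, $\sigma_E^2/\alpha^2\overset d=N|\Theta|^2/(kZ_1)$. This converges in law to a ratio of independent standard exponential variables, whose tail at $y$ is $1/(1+y)$. Hence $\kappa_w(\delta)^2/\alpha^2\to1/\delta-1$ for every $\delta$.

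Next take the pencil~\eqref{eq:example}, for which $k=1$, $A=I_g$ and $\alpha=\sqrt{g/N}$. As $g\to\infty$, both $q_1/\alpha$ and $q_2/\alpha$ tend to one in probability. Also $\Prob\{Z_j\le y\}=y^j$ on $[0,1]$. For fixed $u<1$, the first two terms in~\eqref{eq:law} give
\[
\liminf_{g\to\infty}\Prob\{\sigma_E\ge\alpha/u\}\ge u^2+u^4-u^6.
\]
If $u^{-2}=1/\delta+c$ with $0<c<1$, the right side is $\delta+(1-c)\delta^2+O(\delta^3)$. Thus $\kappa_w(\delta)^2/\alpha^2\ge1/\delta+c$ for small $\delta$ and sufficiently large $g$.
\end{example}

\begin{proof}[Proof of Theorems~\ref{thm:complex}--\ref{thm:nonreal} and Corollary~\ref{cor:conj}]
If $\Prob\{\sigma_E\ge t\}\le\delta$, then $\kappa_w(\delta)\le t$. If this probability exceeds $\delta$, then $\kappa_w(\delta)\ge t$. Also, $\kappa_s$ is the integral of the tail.

In the complex case, Theorem~\ref{thm:tails}(a) bounds the tail at $t=\alpha y$ from below by $1/(y^2+1)$. It bounds the tail from above by $1/(y^2-1)$ for $y>1$, and by $1/y^2$ if $g=1$. This gives the claims on $\kappa_w$. Integration gives $\pi/2\le\kappa_s/\alpha\le\sqrt2+\log(1+\sqrt2)<2.3$.

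For real $P$ and $\lambda$, Theorem~\ref{thm:tails}(b) gives $\alpha/2\le\mu\le\alpha$, the bound for $g=1$, and
\begin{equation}\label{eq:realtail}
\big|\Prob\{\sigma_E\ge\mu y\}-1/y\big|\le40/y^2.
\end{equation}
So $\kappa_s=\infty$. The tail in~\eqref{eq:realtail} is at most $1/(y-40)$ for $y>40$, and exceeds $1/(y+80)$ for $y>80$. Taking $y=1/\delta+40$ gives the upper bound on $\kappa_w$. Taking $y=1/\delta-80$ gives the lower bound when $1/\delta>160$, and otherwise that bound is trivial. With $\kappa=\kappa_w(\delta)$, these bounds and~\eqref{eq:realtail} give
\[
\Ex[\sigma_E\mathbf 1_{\{\sigma_E\le\kappa\}}]=\int_0^\kappa\Prob\{\sigma_E>t\}\,dt-\kappa\,\Prob\{\sigma_E>\kappa\}=\mu\big(\log(1/\delta)+O(1)\big).
\]
For $\delta\le1/2$, dividing by $\Prob\{\sigma_E\le\kappa\}\in[1-\delta,1]$ changes this by $O(\mu)$. All implied constants are absolute.

Theorem~\ref{thm:nonreal} follows by inverting and integrating the two bounds of Theorem~\ref{thm:tails}(c).

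For $m=1$, the three theorems give the finiteness asserted in the corollary. In all three settings the matrix $G$ in~\eqref{eq:AGS} is a nondegenerate real or complex Gaussian matrix, so $G$ and $G_{11}$ are almost surely invertible. Hence $\rho(AS)>0$ almost surely. For $m\ge2$, Proposition~\ref{prop:sens} then shows that $\max_i|\lambda_i(\epsilon)-\lambda|/\epsilon\to\infty$ almost surely.
\end{proof}

\section{Conclusions and outlook}\label{sec:concl}
For a finite eigenvalue of a square singular matrix polynomial, the largest partial multiplicity fixes the H\"older exponent. The Frobenius norm of the leading term of $P(x)^\dagger$ fixes the scale of the weak condition number. The growth as $\delta\to0$ is $\delta^{-1}$ for real perturbations at a real eigenvalue, and $\delta^{-1/2}$ in the other two settings.

As in~\cite{LN}, these results concern the limit $\epsilon\to0$ and uniformly distributed directions, and they do not describe actual rounding errors. We have not optimized the constants for real perturbations. In particular, Theorem~\ref{thm:nonreal} does not describe the transition between the two growth rates as $\lambda$ approaches the real axis. It would also be useful to know which non-invariant distributions of perturbations lead to the same scale $\alpha$.

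\appendix
\section{Small values and negative moments of beta variables}

\begin{lemma}\label{lem:beta}
Let $k\ge1$ be an integer, let $Z_j\sim\Beta(\beta j/2,\beta k/2)$, and let $y\ge0$. If $\beta=2$, then $\Prob\{Z_j\le y\}\le(ky)^j$. If $\beta=1$ and $b_k=\sqrt{2/\pi}\,\Ex\chi_k$, then
\begin{gather*}
\Prob\{\sqrt{Z_1}\le y\}\le\sqrt k\,y,\qquad\big|\Prob\{\sqrt{Z_1}\le y\}-b_ky\big|\le ky^2,\\
\Ex Z_j^{-1/2}\le\frac\pi2\sqrt k\quad(j\ge2),\qquad\Ex Z_j^{-1}\le2k\quad(j\ge3).
\end{gather*}
\end{lemma}

\begin{proof}
For $\beta=2$, dropping the factor $(1-s)^{k-1}$ from the density gives $\Prob\{Z_j\le y\}\le\binom{k+j-1}jy^j\le(ky)^j$.

Let $\beta=1$. In terms of the beta function, $b_k=2/\Beta(1/2,k/2)$, and~\eqref{eq:khin} gives $(2/\pi)\sqrt k\le b_k\le\sqrt k$. The density of $\sqrt{Z_1}$ on $[0,1]$ is $b_k(1-s^2)^{k/2-1}$.

If $y\ge1/\sqrt k$, then both the probability and $b_ky$ lie in $[0,\sqrt k\,y]$, and the first two claims follow. Suppose that $y<1/\sqrt k$. For $k\ge2$, the density lies between $b_k(1-ks^2)$ and $b_k$. The probability then lies between $b_ky-b_kky^3/3$ and $b_ky$, which suffices. For $k=1$, the probability is $(2/\pi)\arcsin y$, and we use $0\le\arcsin y-y\le(\pi/2-1)y^3$.

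The variables $Z_j$ increase stochastically with $j$, and
\[
\Ex Z_2^{-1/2}=\frac{\Beta(1/2,k/2)}{\Beta(1,k/2)}=\frac k{b_k}\le\frac\pi2\sqrt k.
\]
Finally, $\Ex Z_j^{-1}=1+k/(j-2)\le2k$ for $j\ge3$.
\end{proof}

\end{document}
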